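# Independency axioms beyond singly connected networks: how far they reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Campos characterized the dependency models isomorphic to forests and to polytrees by finitely many axioms, and asked for a similar description of simple graphs. We study how far such results can be extended, using universally quantified axioms about elements and subsets of the domain. For classes of undirected graphs closed under subgraphs the answer is exact: finitely many axioms suffice if, and only if, the class is defined by excluding finitely many graphs with prescribed subdividable edges. Thus bounded treewidth and planarity can be characterized, whereas bipartite graphs and unions of two forests cannot. For directed acyclic graphs we answer de Campos's question by giving axioms for simple graphs, in which at most one directed path leads from any node to another. We then show that no finite set of axioms of this form exists if two such paths are allowed, or two parents per node, or treewidth two.

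*Keywords:* graphical models, independency relationships, finite axiomatizability, simple graphs, graph minors.

## 1. Introduction

An axiomatic characterization of a class of graphical models says, in terms of independency alone, what we assume when we choose that class. Pearl and Paz (1985) gave one for undirected graphs. De Campos (1998) obtained others for forests, trees and polytrees, and de Campos (1996) did so for chordal graphs. Singly connected networks are often too restrictive, so it is natural to ask which larger classes admit the same treatment. De Campos (1998, Section 7) proposed as the next case the simple graphs of Geiger *et al.* (1993). De Campos and Huete (1997) described these in terms of independencies among directed acyclic graphs (dags), but an axiomatization must also exclude the models that have no graph at all.

The known negative results do not settle these questions. Those of Geiger (1987) on dags and of Studený (1992) on probabilistic independency concern Horn clauses. Li (2008) allows disjunctions, but his argument needs the axioms to be inherited by marginal models. De Campos's axioms are not inherited in this way, because they use statements such as $I(\alpha,\beta\mid U\setminus\{\alpha,\beta\})$ that mention the whole domain $U$. Indeed, forests are not closed under marginalization. On the positive side, Sadeghi (2017) characterizes the models of dags and of more general graphs, but relative to a preorder of the variables, which is not part of the language of independency.

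We work with universally quantified axioms that may mention $U$, single elements and sets, and we prove three results.

1. A class of undirected graphs closed under subgraphs has a finite characterization if, and only if, it is defined by finitely many excluded *patterns*, that is, graphs in which some edges may be subdivided (Theorem 1).
2. Simple graphs have a finite characterization (Theorem 2).
3. The dags with at most $d$ directed paths from any node to another have a finite characterization only for $d=1$. The same holds for in-degree at most $d$ and for treewidth at most $d$ (Theorem 3 and Corollary 4).

Section 2 fixes the form of the axioms and gives a tool for lower bounds. Sections 3 and 4 treat undirected graphs, and Sections 5 and 6 treat dags. Section 7 lists what remains open. The lemmas are proved in the Appendix.

## 2. Preliminaries

A *dependency model* $M=(U,I)$ consists of a finite non-empty set $U$ and a predicate $I(X,Y\mid Z)$ on disjoint subsets of $U$. We take it to be true when $X$ or $Y$ is empty. Greek letters denote elements and also the corresponding singletons. A model is *isomorphic* to a graph if $I$ coincides with separation in it, or with d-separation in the case of a dag. Chains and cycles ignore the directions of arrows, and every node is an ancestor of itself. Classes of graphs are closed under isomorphism.

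We number the following properties as in de Campos (1998).

- (P1) Symmetry: $I(X,Y\mid Z)\Rightarrow I(Y,X\mid Z)$.
- (P2) Decomposition and composition: $I(X,Y\cup W\mid Z)\Leftrightarrow I(X,Y\mid Z)$ and $I(X,W\mid Z)$.
- (P3) Intersection: $I(X,Y\mid Z\cup W)$ and $I(X,W\mid Z\cup Y)\Rightarrow I(X,Y\cup W\mid Z)$.
- (P4) Weak union: $I(X,Y\cup W\mid Z)\Rightarrow I(X,W\mid Z\cup Y)$.
- (P5) Contraction: $I(X,Y\mid Z)$ and $I(X,W\mid Z\cup Y)\Rightarrow I(X,Y\cup W\mid Z)$.

Pearl and Paz (1985) proved that a model is isomorphic to an undirected graph, necessarily unique, exactly when it satisfies five axioms F1–F5. These are symmetry, decomposition, intersection and the following two.

- Strong union: $I(X,Y\mid Z)\Rightarrow I(X,Y\mid Z\cup W)$.
- Transitivity: $I(X,Y\mid Z)\Rightarrow I(X,\gamma\mid Z)$ or $I(\gamma,Y\mid Z)$, for $\gamma\notin X\cup Y\cup Z$.

We use four standard facts about dags.

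- (D1) d-separation satisfies P1–P5, and the parents of a node d-separate it from its other non-descendants (Pearl 1988).
- (D2) $Z$ d-separates $X$ from $Y$ exactly when it separates them in the moral graph of the set of ancestors of $X\cup Y\cup Z$ (Lauritzen *et al.* 1990).
- (D3) Suppose that $M$ satisfies P1–P5 and that, in some topological order of a dag, each node is independent in $M$ of its other predecessors given its parents. Then every d-separation of the dag holds in $M$ (Verma and Pearl 1990b).
- (D4) Dags with the same model have the same skeleton and the same head to head connections between non-adjacent parents (Verma and Pearl 1990a).

**Definition 1.** *A* term *is built from element variables, set variables, $U$ and $\emptyset$ by means of $\cup$, $\cap$ and $\setminus$. An* axiom *is a Boolean combination of statements $I(t_1,t_2\mid t_3)$ and equations $t_1=t_2$ between terms, with all its variables universally quantified. A statement with overlapping arguments counts as false. A class of graphs has a* finite characterization *if some finite set of axioms is satisfied by exactly the models isomorphic to its members.*

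Equations can express side conditions such as disjointness. The definition covers the axioms for forests and polytrees in de Campos (1998), with F6, P8 and P10 in the reformulated versions given there.

The first versions of those three axioms contain inner quantifiers, as in "$\neg I(\alpha,\beta\mid Z)$ for all $Z$". For undirected graphs such statements add nothing. By strong union, $I(X,Y\mid Z)$ fails for all $Z$ with $A\subseteq Z\subseteq B$ exactly when it fails for $B$, and holds for all of them exactly when it holds for $A$. So Sections 3 and 4 remain valid if these statements are allowed. We make no such claim for Section 6.

**Definition 2.** *A $k$-colouring of $M$ is a map $c:U\to\{1,\dots,k\}$. A colour is* single *if exactly one element has it. A coloured model $(M',c')$* imitates *$(M,c)$ if*

1. *$c$ and $c'$ use the same colours;*
2. *every single colour of $c$ is single for $c'$;*
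3. *for all disjoint sets of colours $A,B,C$, the statement $I(c^{-1}A,c^{-1}B\mid c^{-1}C)$ holds in $M$ exactly when the corresponding statement for $c'$ holds in $M'$.*

*Given a class $\mathcal C$ of graphs, $c$ is* revealing *if no coloured model of a member of $\mathcal C$ imitates $(M,c)$.*

**Lemma 1.** *If $\mathcal C$ has a finite characterization, there is a $k$ such that every model not isomorphic to a member of $\mathcal C$ has a revealing $k$-colouring.*

An axiom sees only the few blocks into which its variables divide $U$. This is the usual way of bounding the power of monadic sentences, which goes back to Fagin (1975).

## 3. Undirected graphs: the classes that axioms can characterize

In this section we determine which classes closed under subgraphs, that is, under deleting nodes and edges, have a finite characterization.

**Definition 3.** *A* pattern *is a graph $H$ together with a set $F$ of its edges, called* elastic. *A* realization *is obtained by subdividing each elastic edge any number of times, possibly zero. A graph* contains *the pattern if one of its subgraphs is a realization.*

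These objects are the s-graphs of Lévêque *et al.* (2009), who use them with induced subgraphs. Forests are the graphs that do not contain the triangle with three elastic edges.

It is clear that axioms can exclude patterns. The converse is less evident, because an axiom can also demand separations, and can ask for chains that cross each other in complicated ways. We pass through an intermediate notion.

**Definition 4.** *Let $S$ be a set of nodes of $G$. An* $S$-expansion *of $G$ is obtained by replacing the nodes $v$ by disjoint connected graphs $B_v$, where $B_v$ is a single node for $v\in S$, and replacing each edge $uv$ by one edge between $B_u$ and $B_v$.*

For a colouring $c$, let $S(c)$ be the set of nodes whose colour is single.

**Lemma 2.** *An $S(c)$-expansion of $G$, in which all the nodes of $B_v$ are given the colour $c(v)$, imitates $(G,c)$.*

**Lemma 3.** *For every $G$ and $S$ there are finitely many patterns such that a graph has an $S$-expansion of $G$ as a subgraph exactly when it contains one of them.*

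For $S=\emptyset$, Lemma 3 is the familiar translation of minors into subdivisions; compare Carter and Trotignon (2025).

We also need the labelled form of the graph minor theorem (Robertson and Seymour 2010; for this formulation see Protopapas *et al.* 2025, Theorem 1.1).

> Let $H_1,H_2,\dots$ be an infinite sequence of finite graphs whose nodes carry subsets of a fixed finite set of labels. Then there are $i<j$ and disjoint connected subgraphs $B_v$ of $H_j$, one for each node $v$ of $H_i$, with two properties. For each edge $uv$ of $H_i$, some edge joins $B_u$ to $B_v$. Each label of $v$ is carried by some node of $B_v$.

**Theorem 1.** *A class $\mathcal C$ of undirected graphs closed under subgraphs has a finite characterization if, and only if, there is a finite set of patterns such that $\mathcal C$ consists of the graphs containing none of them.*

*Proof.* For the sufficient condition, take F1–F5 and one further axiom for each pattern $(H,F)$. Its variables are distinct elements $\alpha_v$, one for each node of $H$, and sets $X_e$, one for each edge. The sets are required to be pairwise disjoint, to contain no $\alpha_v$, and to be empty for $e\notin F$. The axiom asserts

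$$\bigvee_{e=uv\in E(H)} I\bigl(\alpha_u,\alpha_v\mid U\setminus(X_e\cup\{\alpha_u,\alpha_v\})\bigr).$$

In a graph, the statement for $e$ fails exactly when some chain from $\alpha_u$ to $\alpha_v$ has its interior in $X_e$. So the axiom fails exactly when the graph contains the pattern.

For the necessary condition, take $k$ from Lemma 1. Let $\mathcal N$ be the family of all pairs $(G,c)$ in which $c$ is a revealing $k$-colouring of $G$. Every graph outside $\mathcal C$ occurs in such a pair. Say that a graph *extends* $(G,c)$ if it has an $S(c)$-expansion of $G$ as a subgraph.

A graph that extends a member of $\mathcal N$ lies outside $\mathcal C$. Indeed, the expansion imitates a revealing colouring by Lemma 2, so it is not in $\mathcal C$, and $\mathcal C$ is closed under subgraphs.

We claim that there is a finite $\mathcal N_0\subseteq\mathcal N$ such that every graph outside $\mathcal C$ extends a member of $\mathcal N_0$. Otherwise we can choose, one after another, pairs $(G_i,c_i)\in\mathcal N$ such that $G_j$ does not extend $(G_i,c_i)$ whenever $i<j$. Each $S(c_i)$ has at most $k$ nodes. Passing to an infinite subsequence and renaming nodes, we may assume that all the $S(c_i)$ are the same set $S$, and that all the $G_i$ induce the same graph on $S$.

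Label each node of $G_i-S$ with its set of neighbours in $S$. The labelled minor theorem gives $i<j$ and subgraphs $B_v$ of $G_j-S$, one for each node $v$ of $G_i-S$. Put $B_s=\{s\}$ for $s\in S$. Every edge $uv$ of $G_i$ is then matched by an edge of $G_j$ between $B_u$ and $B_v$:

- if both ends are outside $S$, by the first property in the theorem;
- if exactly one end is in $S$, by the second property;
- if both ends are in $S$, because the graphs induced on $S$ coincide.

So $G_j$ extends $(G_i,c_i)$, a contradiction. This proves the claim.

The graphs outside $\mathcal C$ are therefore exactly those that extend a member of $\mathcal N_0$. Applying Lemma 3 to each member gives the required patterns. □

**Corollary 1.** *Every class of undirected graphs closed under minors has a finite characterization. This applies to planar graphs and, for each $d$, to graphs of treewidth at most $d$.*

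*Proof.* The class has finitely many excluded minors (Robertson and Seymour 2004). Apply Lemma 3 with $S=\emptyset$ to each of them, and then Theorem 1. □

The set variables matter here. First-order sentences with separation statements about individual nodes cannot express planarity (Schirrmacher *et al.* 2023).

## 4. Undirected graphs: lower bounds

We now apply Theorem 1 to several ways of relaxing the definition of a forest. The first is to forbid only some cycles.

**Corollary 2.** *Let $L\subseteq\{3,4,\dots\}$. The graphs having no cycle with length in $L$ have a finite characterization if, and only if, $L$ is finite or cofinite. In particular, bipartite graphs have none.*

*Proof.* A cycle of length $\ell$ with no elastic edge excludes the length $\ell$. With all its edges elastic, it excludes every length from $\ell$ on. This proves sufficiency.

Conversely, take the patterns given by Theorem 1, and let $\ell\in L$ exceed the number of nodes of each of them. The cycle $C_\ell$ contains one of the patterns. Its proper subgraphs belong to the class, so $C_\ell$ is itself a realization. Some edge has been subdivided, so $C_{\ell+1}$ is also a realization, and $\ell+1\in L$. Hence $L$, if infinite, is cofinite. □

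A graph is *$d$-degenerate* if each of its subgraphs has a node of degree at most $d$. For $d=1$, treewidth at most $d$, $d$-degeneracy and being a union of $d$ forests all describe the forests. Only the first of these keeps a finite characterization as $d$ grows.

**Corollary 3.** *For $d\ge2$, none of the following classes has a finite characterization: the $d$-degenerate graphs, the unions of $d$ forests, and the graphs of chromatic number at most $d+1$.*

*Proof.* Suppose one of them has. By Theorem 1, every subgraph-minimal non-member is a realization of one of finitely many patterns. It therefore has a bounded number of nodes of degree at least three.

All three classes have chromatic number at most $2^d$. By Erdős (1959), for every $g$ there is a graph with larger chromatic number and no cycle shorter than $g$. Let $G$ be a minimal non-member among its subgraphs. Each class is closed under adding a node of degree at most two, so all degrees in $G$ are at least three. Then $G$ has a cycle, and hence at least $g$ nodes. For large $g$ this is a contradiction. □

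For classes closed only under deleting nodes we have a necessary condition.

**Proposition 1.** *Suppose that a class closed under induced subgraphs has a finite characterization. Then its minimal forbidden induced subgraphs have cliques of bounded size.*

*Proof.* Let $G$ be such a forbidden graph, with a revealing $k$-colouring from Lemma 1. Choose one node of each colour that is used. Next consider any two colours and any set $C$ of other colours. If some chain joins the two colour classes while avoiding the colours in $C$, choose a shortest one.

The subgraph induced by all the chosen nodes and chains imitates $G$. Separations persist in a subgraph, and every failure of separation is witnessed by a chosen chain. So this subgraph lies outside the class, and by minimality it is $G$. A shortest chain has no chord, and so contains at most two nodes of any clique. Hence cliques have at most $k+2k^22^k$ nodes. □

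The complements of odd cycles of length at least five are minimal imperfect graphs, and the suns are minimal forbidden graphs for strongly chordal graphs (Farber 1983). Both families have unbounded cliques. So neither perfect nor strongly chordal graphs have a finite characterization, although chordal graphs do.

## 5. Directed graphs: independency relationships in simple graphs

A dag is *simple* if no two parents of a node have a common ancestor. Equivalently, at most one directed path leads from any node to another. Equivalently again, every cycle has at least two head to head nodes. In this section we characterize the models of these dags.

We use four abbreviations, all defined from $I$ alone.

- $\alpha\sim\beta$ means $\alpha=\beta$ or $\neg I(\alpha,\beta\mid\emptyset)$. We put $N(\alpha)=\{\beta:\beta\sim\alpha\}$.
- $\alpha-\beta$ means $\alpha\ne\beta$, $\alpha\sim\beta$ and $\neg I(\alpha,\beta\mid U\setminus\{\alpha,\beta\})$. These pairs are the edges of the *skeleton* of $M$.
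- $\alpha\twoheadrightarrow\gamma$ means that $\alpha-\gamma$ and that some $\beta$ satisfies $\beta-\gamma$ and $\alpha\not\sim\beta$. This is a *basic arrow*. An edge that is basic in neither direction is *free*.
- $\gamma\prec\beta$ means that $\gamma\twoheadrightarrow\beta$, or that $\alpha\twoheadrightarrow\gamma$, $\alpha\sim\beta$ and $I(\alpha,\beta\mid\gamma)$ for some $\alpha$, with $\alpha,\beta,\gamma$ distinct.

The skeleton and the basic arrows are those that de Campos (1998) uses for polytrees. In the following axioms $\alpha,\beta,\gamma$ are distinct, and the arguments of each statement are disjoint.

(S1) Atriangularity:
$$\alpha-\gamma\ \text{ and }\ \gamma-\beta\ \Rightarrow\ \text{not }\alpha-\beta .$$

(S2) Adjacency:
$$\alpha-\beta\ \Rightarrow\ \neg I(\alpha,\beta\mid Z).$$

(S3) Head to head dependency:
$$\alpha-\gamma,\ \ \gamma-\beta\ \text{ and }\ \alpha\not\sim\beta\ \Rightarrow\ \neg I(\alpha,\beta\mid Z\cup\gamma).$$

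(S4) Ancestral transitivity: for $\beta\in X\cup Y\cup Z$ and $\gamma\notin X\cup Y\cup Z$,
$$\gamma-\beta,\ \ \text{not }\beta\twoheadrightarrow\gamma\ \text{ and }\ I(X,Y\mid Z)\ \Rightarrow\ I(X\cup\gamma,Y\mid Z)\ \text{ or }\ I(X,Y\cup\gamma\mid Z).$$

(S5) Mediation:
$$\alpha-\gamma,\ \ \gamma-\beta,\ \ \alpha\sim\beta\ \text{ and not }\gamma\twoheadrightarrow\beta\ \Rightarrow\ I(\alpha,\beta\mid\gamma).$$

(S6) Antisymmetry:
$$\gamma\prec\beta\ \Rightarrow\ \text{not }\beta\prec\gamma .$$

S2 and S3 correspond to adjacency-faithfulness and to one half of orientation-faithfulness (Ramsey *et al.* 2006). S4 grants transitivity for a node that may be a parent of a node already involved. It is a relative of the ordered upward-stability of Sadeghi (2017), but needs no order. In S6, $\gamma\prec\beta$ is evidence that $\gamma$ is a proper ancestor of $\beta$.

S1–S3 and S6 are axioms in the sense of Definition 1. S4 and S5 are not yet, because the absence of a basic arrow is a universal premise. The next lemma removes this difficulty.

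**Lemma 4.** *Assume P1–P5, S1 and S3, and let $\gamma-\beta$. Then $\beta\twoheadrightarrow\gamma$ fails if, and only if, $U\setminus\{\beta,\gamma\}$ is a disjoint union $W_1\cup W_2\cup W_3$ with*
$$I(\gamma,W_1\mid\emptyset),\qquad I\bigl(\gamma,W_2\mid U\setminus(W_2\cup\gamma)\bigr),\qquad I\bigl(\beta,W_3\mid U\setminus(W_3\cup\beta)\bigr).$$

We substitute this condition in the premises of S4 and S5, treating $W_1,W_2,W_3$ as further universal variables. The result is an equivalent system that conforms to Definition 1.

**Lemma 5.** *The model of a simple dag satisfies S1–S6.*

**Lemma 6.** *Assume P1–P5 and S1–S6.*

*(a) Suppose that $\gamma-\beta$ and not $\beta\twoheadrightarrow\gamma$. If $\delta,\beta,\gamma$ are distinct and outside $Z$, then $I(\delta,\beta\mid Z)$ implies $I(\delta,\gamma\mid Z)$. Moreover $N(\gamma)\subseteq N(\beta)$.*

*(b) Let $\delta t_1\cdots t_n$, with $n\ge2$, be a chain of the skeleton in which the edges $t_it_{i+1}$ are free. Then $\delta\sim t_n$ and $I(\delta,t_n\mid t_1)$.*

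Lemma 6 lets us direct the skeleton. Inclusions between the sets $N(\cdot)$ were used to direct edges by Pearl and Wermuth (1994).

**Proposition 2.** *If $M$ satisfies P1–P5 and S1–S6, its skeleton can be directed to form a simple dag $D$ such that*

*(i) if $\gamma\to\beta$ in $D$, then $\beta\twoheadrightarrow\gamma$ fails, and hence $N(\gamma)\subseteq N(\beta)$;*

*(ii) any two parents $\alpha,\beta$ of a node satisfy $\alpha\not\sim\beta$.*

*Proof.* By S6, no edge is basic in both directions. So Lemma 6(a) gives $N(\alpha)\subseteq N(\gamma)$ whenever $\alpha\twoheadrightarrow\gamma$. The inclusion is strict, because the node witnessing the basic arrow lies in $N(\gamma)\setminus N(\alpha)$. The two ends of a free edge have the same set $N$. We make three observations.

First, the free edges form a forest. A cycle $\delta t_1\cdots t_n\delta$ of free edges would give $I(\delta,t_n\mid t_1)$ by Lemma 6(b), against S2.

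Second, each tree of this forest has at most one node that receives a basic arrow. Suppose that $\alpha\twoheadrightarrow t_1$ and $\beta\twoheadrightarrow t_n$, where $t_1\cdots t_n$ is a chain of free edges and $n\ge2$. Neither $\alpha$ nor $\beta$ is on the chain, since their sets $N$ are strictly smaller. Lemma 6(b), applied from each end, gives $t_1\prec t_n$ and $t_n\prec t_1$, against S6.

Third, if $\alpha\twoheadrightarrow\gamma$ and $\beta\twoheadrightarrow\gamma$ with $\alpha\neq\beta$, then $\alpha\not\sim\beta$. Otherwise S5 gives $I(\alpha,\beta\mid\gamma)$, so $\gamma\prec\beta$. But $\beta\prec\gamma$ also holds, against S6.

Now keep the basic arrows. Root each tree of free edges at the node that receives basic arrows, or anywhere if there is none, and direct its edges away from the root. Property (i) holds by construction. A node receives either only basic arrows or exactly one free edge, which gives (ii).

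The set $N$ is constant along free edges and grows strictly along basic arrows. A directed cycle would therefore consist of free edges, which is impossible. Finally, suppose that two parents $\alpha,\beta$ of a node have a common ancestor $\sigma$. Then $\sigma\in N(\sigma)\subseteq N(\beta)$, so $\beta\in N(\sigma)\subseteq N(\alpha)$, against (ii). Hence $D$ is simple. □

**Theorem 2.** *A dependency model is isomorphic to a simple dag if, and only if, it satisfies P1–P5 and S1–S6. In particular, simple dags have a finite characterization.*

*Proof.* Necessity is D1 and Lemma 5. For sufficiency, let $D$ be given by Proposition 2.

*Every d-separation of $D$ holds in $M$.* Fix a topological order, and let $B_j$ consist of its first $j$ nodes. We prove the following by descending induction on $j$:

$$\text{if }\alpha,\beta\in B_j\text{ are distinct and non-adjacent, and }\alpha\sim\beta,\text{ then }I(\alpha,\beta\mid B_j\setminus\{\alpha,\beta\}).\tag{1}$$

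For $B_j=U$ this is the definition of the skeleton. Assume (1) for $j$. Let $\gamma$ be the last node of $B_j$, and let $\Pi$ be its set of parents. Split $B_{j-1}\setminus\Pi$ into the part $W_1$ outside $N(\gamma)$ and the part $W_2$ inside it.

By (i), no node of $W_1$ belongs to $N(\pi)$ for any $\pi\in\Pi$. Composition gives $I(W_1,\Pi\cup\gamma\mid\emptyset)$, and weak union gives $I(\gamma,W_1\mid\Pi)$. The nodes of $W_2$ are not adjacent to $\gamma$, so (1) and repeated intersection give $I(\gamma,W_2\mid\Pi\cup W_1)$. By contraction,

$$I(\gamma,B_{j-1}\setminus\Pi\mid\Pi).\tag{2}$$

Now let $\alpha,\beta\in B_{j-1}$ be as in (1). By (ii) they are not both in $\Pi$; say $\alpha\notin\Pi$. Weak union applied to (2) gives $I(\alpha,\gamma\mid B_j\setminus\{\alpha,\gamma\})$. Combining this with $I(\alpha,\beta\mid B_j\setminus\{\alpha,\beta\})$ by intersection and decomposition gives $I(\alpha,\beta\mid B_{j-1}\setminus\{\alpha,\beta\})$. This completes the induction. So (2) holds for every node, and D3 applies.

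*Every independency of $M$ is a d-separation of $D$.* Let $I(X,Y\mid Z)$ hold, and let $A$ be the set of ancestors of $X\cup Y\cup Z$. If $X\cup Y\cup Z\ne A$, some node $\gamma\in A$ outside this union has a child inside it. By (i) and S4 we can add $\gamma$ to $X$ or to $Y$ and keep the independency. Repeating this, we reach $I(X',Y'\mid Z)$ with $X\subseteq X'$, $Y\subseteq Y'$ and $X'\cup Y'\cup Z=A$.

For $\alpha\in X'$ and $\beta\in Y'$, weak union gives $I(\alpha,\beta\mid A\setminus\{\alpha,\beta\})$. By S2 these nodes are not adjacent. By (ii) and S3 they have no common child in $A$. So the moral graph of $A$ has no edge between $X'$ and $Y'$, and D2 finishes the proof. □

## 6. Directed graphs: lower bounds

We now show that Theorem 2 and the characterization of polytrees stop at a sharp boundary. The reason is that a very sparse dag can imitate a complete one.

**Definition 5.** *A set $S$ of nodes of a dag is* tied *if every two of its nodes have a common child outside $S$, and are also joined by a chain without head to head nodes whose interior avoids $S$.*

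**Theorem 3.** *Let $\mathcal D$ be a class of dags whose members have arbitrarily large tied sets. Suppose that, for infinitely many $n$, $\mathcal D$ contains no complete dag on $n$ nodes. Then $\mathcal D$ has no finite characterization.*

*Proof.* Suppose it has one, and take $k$ from Lemma 1. Choose such an $n>k$, and let $M$ be the model of a complete dag on $n$ nodes. In $M$, every statement $I(X,Y\mid Z)$ with $X,Y\neq\emptyset$ is false. By D4, $M$ is not isomorphic to a member of $\mathcal D$, so it has a revealing $k$-colouring. Since $n>k$, some colour $a$ is used at least twice.

Subsets of tied sets are tied. So some $D\in\mathcal D$ has a tied set $S$ with exactly one node for each colour used. Give the nodes of $S$ these colours, and give every other node of $D$ the colour $a$. Single colours remain single.

Let $X,Y,Z$ be disjoint unions of colour classes of $D$, with $X,Y\ne\emptyset$. Take $\alpha\in X\cap S$ and $\beta\in Y\cap S$. If $Z$ includes the colour $a$, the chain through their common child is active. If it does not, their chain without head to head nodes is active. So $Z$ never d-separates $X$ from $Y$. Hence $D$ imitates the revealing colouring, a contradiction. □

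Two examples are enough for our applications. In both, $\{s_1,\dots,s_m\}$ is tied.

- $\Theta_m$ has arrows $u\to s_i\to w$ for $1\le i\le m$. Its skeleton is $K_{2,m}$, which is planar and has treewidth at most two. Each of its cycles has exactly one head to head node.
- $\Gamma_m$ has arrows $u\to s_i$ for all $i$, and $s_i\to w_{ij}\leftarrow s_j$ for all $i<j$. Each node has at most two parents, and at most two directed paths lead from any node to another.

**Corollary 4.** *Let $d\ge1$. Each of the following classes has a finite characterization if, and only if, $d=1$:*

*(a) dags with at most $d$ directed paths from any node to another;*

*(b) dags whose skeleton has treewidth at most $d$;*

*(c) dags with at most $d$ parents per node.*

*Proof.* Let $d=1$. Then (a) is Theorem 2, and (b) is the class of polytrees (de Campos 1998, Theorem 6). The dags in (c) have the same models as the forests (de Campos 1998, Theorem 1).

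For $d\ge2$, each class omits all large complete dags. Apply Theorem 3, using $\Gamma_m$ for (a) and (c), and $\Theta_m$ for (b). □

In the same way, dags with planar skeleton have no finite characterization. So Corollary 1 has no directed analogue.

Finally, we restrict the cycles, as we did in Corollary 2. For a set $K$ of positive integers, let $\mathcal D_K$ consist of the dags in which the number of head to head nodes of every cycle belongs to $K$. Polytrees correspond to $K=\emptyset$, and simple graphs to $K=\{2,3,\dots\}$.

**Theorem 4.** *Let $K$ be a proper subset of the positive integers. If $\mathcal D_K$ has a finite characterization, then $1\notin K$, and $K$ is finite or cofinite.*

*Proof.* For $j\ge2$, let $R_j$ be the cycle whose $2j$ nodes are alternately sources and sinks. It has $j$ head to head nodes.

Suppose that $1\in K$, and choose $j\notin K$. Then $\mathcal D_K$ contains every $\Theta_m$. It contains no complete dag on $2j$ or more nodes, since these have $R_j$ as a subgraph. Theorem 3 gives a contradiction.

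Suppose now that $K$ is neither finite nor cofinite, and take $k$ from Lemma 1. There is a $j>k$ with $j\notin K$ and $j+1\in K$. By D4, the model of $R_j$ is not isomorphic to a member of $\mathcal D_K$, so it has a revealing $k$-colouring.

Since $R_j$ has $j$ disjoint arrows, in one of them, $x\to y$, neither end has a single colour. Replace this arrow by $x\to y'\leftarrow x'\to y$, colouring $x'$ like $x$ and $y'$ like $y$. The result is $R_{j+1}\in\mathcal D_K$. We show that it imitates $R_j$, which is a contradiction.

Let $X,Y,Z$ be disjoint unions of colour classes. In both dags, a chain is active exactly when its interior sinks are in $Z$ and its interior sources are not.

Take an active chain from $X$ to $Y$ in $R_{j+1}$. Identifying $x'$ with $x$ and $y'$ with $y$ turns it into a walk in $R_j$. Deleting closed portions of this walk leaves an active chain from $X$ to $Y$.

Conversely, take an active chain from $X$ to $Y$ in $R_j$. If it avoids the arrow $x\to y$, it is still present in $R_{j+1}$. If it uses this arrow and ends at $y$, let it end at $y'$ instead. In the remaining case $y\in Z$ and $x\notin Z$, so the chain stays active when the arrow is replaced by $x\to y'\leftarrow x'\to y$. □

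## 7. Concluding remarks

For undirected classes closed under subgraphs, the reach of universally quantified independency axioms is now known exactly: they can exclude finitely many patterns, and nothing more. For dags, they reach from polytrees to simple graphs. They fail at the next value of each of three parameters: the number of directed paths, the treewidth and the in-degree.

Several questions remain. The proof of Theorem 1 gives no bound on the size of the patterns in terms of the axioms. For classes closed only under induced subgraphs, Proposition 1 is just a necessary condition. We do not know whether the condition in Theorem 4 is sufficient, or whether the axioms in Theorem 2 are independent. Lastly, the results of Section 6 concern Definition 1 only. They do not cover axioms with inner quantifiers over conditioning sets, nor the class of all dags.

## References

de Campos, L. M., 1996, Characterizations of decomposable dependency models. *Journal of Artificial Intelligence Research*, **5**, 289–300.

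de Campos, L. M., 1998, Independency relationships and learning algorithms for singly connected networks. *Journal of Experimental and Theoretical Artificial Intelligence*, **10**, 511–549.

de Campos, L. M., and Huete, J. F., 1997, On the use of independence relationships for learning simplified belief networks. *International Journal of Intelligent Systems*, **12**, 495–522.

Carter, D., and Trotignon, N., 2025, Pathographs and some (un)decidability results. arXiv:2505.19871.

Erdős, P., 1959, Graph theory and probability. *Canadian Journal of Mathematics*, **11**, 34–38.

Fagin, R., 1975, Monadic generalized spectra. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, **21**, 89–96.

Farber, M., 1983, Characterizations of strongly chordal graphs. *Discrete Mathematics*, **43**, 173–189.

Geiger, D., 1987, The non-axiomatizability of dependencies in directed acyclic graphs. Technical Report R-83 (Cognitive Systems Laboratory, UCLA).

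Geiger, D., Paz, A., and Pearl, J., 1993, Learning simple causal structures. *International Journal of Intelligent Systems*, **8**, 231–247.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G., 1990, Independence properties of directed Markov fields. *Networks*, **20**, 491–505.

Lévêque, B., Lin, D. Y., Maffray, F., and Trotignon, N., 2009, Detecting induced subgraphs. *Discrete Applied Mathematics*, **157**, 3540–3551.

Li, S., 2008, Causal models have no complete axiomatic characterization. arXiv:0804.2401.

Pearl, J., 1988, *Probabilistic Reasoning in Intelligent Systems* (San Mateo: Morgan Kaufmann).

Pearl, J., and Paz, A., 1985, Graphoids: a graph-based logic for reasoning about relevance relations. Technical Report R-53-L (Cognitive Systems Laboratory, UCLA).

Pearl, J., and Wermuth, N., 1994, When can association graphs admit a causal interpretation? *Selecting Models from Data* (New York: Springer), pp. 205–214.

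Protopapas, E., Thilikos, D. M., and Wiederrecht, S., 2025, Colorful minors. arXiv:2507.10467.

Ramsey, J., Spirtes, P., and Zhang, J., 2006, Adjacency-faithfulness and conservative causal inference. *Proceedings of the Twenty-Second Conference on Uncertainty in Artificial Intelligence*, pp. 401–408.

Robertson, N., and Seymour, P. D., 2004, Graph minors XX. Wagner's conjecture. *Journal of Combinatorial Theory B*, **92**, 325–357.

Robertson, N., and Seymour, P. D., 2010, Graph minors XXIII. Nash-Williams' immersion conjecture. *Journal of Combinatorial Theory B*, **100**, 181–205.

Sadeghi, K., 2017, Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, **18**(148), 1–29.

Schirrmacher, N., Siebertz, S., and Vigny, A., 2023, First-order logic with connectivity operators. *ACM Transactions on Computational Logic*, **24**(4).

Studený, M., 1992, Conditional independence relations have no finite complete characterization. *Transactions of the Eleventh Prague Conference*, Vol. B (Kluwer), pp. 377–396.

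Verma, T., and Pearl, J., 1990a, Equivalence and synthesis of causal models. *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pp. 220–227.

Verma, T., and Pearl, J., 1990b, Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4* (Amsterdam: North-Holland), pp. 69–76.

## Appendix: proof of lemmas

*Proof of Lemma 1.* Suppose that each axiom has at most $r$ variables, and put $k=2^r$. A model $M$ not isomorphic to a member of $\mathcal C$ falsifies some axiom under some assignment. Colour each element according to which of the assigned values contain it. Each variable then has the value $c^{-1}A$ for a set $A$ of used colours. For an element variable, $A$ consists of one single colour.

Let $(M',c')$ imitate $(M,c)$, and assign to the same variable the value $c'^{-1}A$. This is legitimate for element variables, because single colours remain single. Each term evaluates in both models to the preimage of the same set of used colours. Two such preimages are equal, or disjoint, exactly when the sets of colours are. So every equation and every independency statement keeps its truth value, and $M'$ falsifies the axiom too. □

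*Proof of Lemma 2.* The same colours are used, and single colours remain single. Fix a set of colours. A chain of $G$ that avoids them lifts to a chain of the expansion that avoids them, because each $B_v$ is connected and has one colour. A chain of the expansion that avoids them projects to a walk of $G$ that avoids them. In both cases the colours of the ends are preserved. So the same separations hold between unions of colour classes. □

*Proof of Lemma 3.* Put $n_v=\max(1,\deg v)$. Up to isomorphism there are finitely many $S$-expansions in which each $B_v$ is a tree with at most $2n_v$ nodes. Make each of them a pattern by declaring the edges inside these trees elastic. Every realization of such a pattern is an $S$-expansion.

Conversely, take any $S$-expansion. Mark in $B_v$ the ends of the edges that leave it, or one arbitrary node if there are none. Keep a minimal subtree of $B_v$ containing the marked nodes. At most $n_v$ nodes are marked, and every leaf is marked, so fewer than $n_v$ nodes have degree at least three in the subtree. Suppressing its unmarked nodes of degree two leaves a tree with at most $2n_v$ nodes. Hence the expansion contains one of our patterns. □

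*Proof of Lemma 4.* Suppose that $\beta\twoheadrightarrow\gamma$ fails, and let $\delta\notin\{\beta,\gamma\}$. If $\delta$ is not adjacent to $\gamma$, then $I(\gamma,\delta\mid\emptyset)$ or $I(\gamma,\delta\mid U\setminus\{\gamma,\delta\})$. Put $\delta$ in $W_1$ in the first case, and otherwise in $W_2$. If $\delta-\gamma$, then $\delta\sim\beta$, and S1 forces $I(\beta,\delta\mid U\setminus\{\beta,\delta\})$. Put $\delta$ in $W_3$. Composition gives the statement for $W_1$, and repeated intersection gives those for $W_2$ and $W_3$.

Conversely, suppose that the partition exists and that $\delta$ witnesses $\beta\twoheadrightarrow\gamma$. Since $\delta-\gamma$, decomposition and weak union show that $\delta\notin W_1\cup W_2$. By S3 we have $\neg I(\beta,\delta\mid U\setminus\{\beta,\delta\})$, so weak union gives $\delta\notin W_3$. This is a contradiction. □

*Proof of Lemma 5.* In a dag, $\alpha\sim\beta$ means that $\alpha$ and $\beta$ have a common ancestor. Non-adjacent nodes are dependent given all the others only if they have a common child, and in a simple dag this makes them marginally independent. So $\alpha-\beta$ is adjacency in the dag. Moreover, a chain $\alpha\gamma\beta$ is head to head at $\gamma$ exactly when $\alpha\not\sim\beta$. Hence $\alpha\twoheadrightarrow\gamma$ says that $\alpha$ is one of at least two parents of $\gamma$.

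A simple dag has no triangle, which gives S1. Axioms S2 and S3 follow from the definition of d-separation.

For S4, the premises say that either $\gamma\to\beta$, or $\beta$ is the only parent of $\gamma$. Let $A$ be the set of ancestors of $X\cup Y\cup Z$. In both cases $A\cup\gamma$ is the set of ancestors of $X\cup Y\cup Z\cup\gamma$. Its moral graph is that of $A$, possibly with $\gamma$ added as a pendant node. So $Z$ still separates $X$ from $Y$ in it. After $Z$ is removed, the component of $\gamma$ misses $X$ or misses $Y$, and D2 gives the conclusion.

For S5, either $\gamma$ is the only parent of $\beta$, or $\beta\to\gamma$. In the first case $\alpha$ is not a descendant of $\beta$, since otherwise there would be a directed cycle or two directed paths from $\gamma$ to $\alpha$. So D1 gives $I(\alpha,\beta\mid\gamma)$.

In the second case, $\alpha\sim\beta$ forces $\beta\to\gamma\to\alpha$. Let $Q$ be the set of the other parents of $\alpha$; it does not contain $\beta$. By D1 we have $I(\beta,\alpha\mid Q\cup\gamma)$. No node of $Q$ has a common ancestor with $\gamma$, or therefore with $\beta$. So $I(Q,\{\beta,\gamma\}\mid\emptyset)$, and weak union gives $I(\beta,Q\mid\gamma)$. Contraction and decomposition now give $I(\alpha,\beta\mid\gamma)$.

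For S6 it is enough to show that $\gamma\prec\beta$ makes $\gamma$ a proper ancestor of $\beta$. This is clear if $\gamma\twoheadrightarrow\beta$. Otherwise there is a node $\alpha$ with $\alpha\to\gamma$, $\alpha\sim\beta$ and $I(\alpha,\beta\mid\gamma)$. Some chain without head to head nodes joins $\alpha$ to $\beta$, and it must pass through $\gamma$. Every node of such a chain is an ancestor of one of its ends. Since $\gamma$ is not an ancestor of $\alpha$, it is an ancestor of $\beta$. □

*Proof of Lemma 6.* (a) Apply S4 to $I(\delta,\beta\mid Z)$. The alternative $I(\{\delta,\gamma\},\beta\mid Z)$ contradicts S2, by decomposition. So $I(\delta,\{\beta,\gamma\}\mid Z)$ holds, and hence $I(\delta,\gamma\mid Z)$. Taking $Z=\emptyset$, and noting that $\beta,\gamma\in N(\beta)$, we obtain $N(\gamma)\subseteq N(\beta)$.

(b) By (a), all the sets $N(t_i)$ are equal, and they contain $\delta$. So $\delta\sim t_i$ for every $i$. Axiom S5 gives $I(\delta,t_2\mid t_1)$. For $2\le i<n$, part (a) with $\beta=t_i$, $\gamma=t_{i+1}$ and $Z=\{t_1\}$ turns $I(\delta,t_i\mid t_1)$ into $I(\delta,t_{i+1}\mid t_1)$. □
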